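\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumerate}
\usepackage{algorithm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\Range}{\operatorname{Range}}

\begin{document}
\title[Nonnegative stepsizes for RK]
{The price of nonnegative stepsizes in the randomized Kaczmarz method
for inconsistent linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
With residual-minimizing stepsizes, the randomized Kaczmarz method converges
linearly to the least-squares solution, but these stepsizes can be negative
and arbitrarily large. We ask what happens when they are confined to the
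classical range. We prove that clipping them to $[0,1]$ preserves linear
convergence on every linear system. The worst-case speed, however, is now
governed by $\sigma_*$, the least singular value over all sets of linearly
independent rows. For every well-conditioned matrix $A$, the clipped method
needs $\Theta(\|A\|_F^2/\sigma_*^2)$ iterations to halve the error for the
worst right-hand side. Every rule with nonnegative stepsizes and bounded errors
needs a number of iterations proportional to $1/\sigma_*$, and we give a rule
that attains this dependence. On Gaussian matrices, nonnegativity costs an
exponential factor for the worst right-hand side and only a constant factor for
a random one.
\end{abstract}

\maketitle

\section{Introduction}

Linear systems that come from measurements are seldom consistent. Given
\begin{equation}\label{prob}
Ax=b,\qquad A\in\R^{m\times n},\quad b\in\R^m,
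\end{equation}
one therefore looks for the least-squares solution of minimum norm,
$A^\dagger b$. The \emph{Kaczmarz} method \cite{Kac37} works with one equation
at a time. It moves the iterate toward the hyperplane of that equation, by a
fraction $\lambda_k$ of the distance. The number $\lambda_k$ is called the
stepsize, and it is traditionally taken from $[0,1]$ or $[0,2]$.

The \emph{randomized Kaczmarz} (RK) method of Strohmer and Vershynin
\cite{SV09} converges linearly when \eqref{prob} is consistent. Otherwise a
constant stepsize only brings it to a neighborhood of $A^\dagger b$
\cite{Nee10}; see also \cite{CV19}. Small or decreasing positive stepsizes
reduce this bias \cite{CEG83,MM23}, and so does averaging the iterates
\cite{EGW24}, but the known rates are sublinear. For instance, the recent
schedule of Whiting \cite{Whi26} gives a mean squared error of order $1/k$.
Linear rates are available for methods that change the iteration, such as the
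extended Kaczmarz method \cite{ZF13} and the variance-reduced method of Xie, Qi
and Han \cite{XQH26}.

Zeng, Han, Su and Xie \cite{ZHSX23} obtained a linear rate by changing only the
stepsize. Their method, \emph{RK with adaptive stepsizes} (RKAS), minimizes the
residual over all real $\lambda_k$. The minimizer is often negative, so that
RKAS steps \emph{away} from the sampled hyperplane, and it has no upper bound.
This leads to a question that does not seem to have been asked. Does linear
convergence survive if the stepsizes have to stay in the classical range, and
if so, at what price?

We answer both parts. Clipping the RKAS stepsize to $[0,1]$ gives a method,
called RKAS$_+$, with the same cost per iteration. It converges linearly for
every $A$ and $b$ (Theorem \ref{thm-main}). As far as we know, this is the
first linear rate for RK with nonnegative stepsizes on general inconsistent
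systems. The price is a new condition measure, $\sigma_*$, the least singular
value over all sets of linearly independent rows. We show that this price is
paid on \emph{every} matrix, and that no rule with nonnegative stepsizes avoids
it, even if the rule knows the solution (Theorem \ref{thm-lower}). A second
method improves the dependence from $1/\sigma_*^2$ to the optimal $1/\sigma_*$
(Theorem \ref{thm-acc}). Table \ref{tab} collects these bounds.

\begin{table}[h]
\caption{Iterations needed to halve the root mean square error for the worst
$b$, when the condition number of $A$ is bounded. Here $\smin$ is the least
nonzero singular value of $A$, and $a_{\min}$ is the least row norm.}
\label{tab}
\centering
\renewcommand\arraystretch{1.4}
\begin{tabular}{l|c|l}
\hline
Method & Stepsizes & Iterations\\
\hline
RKAS \cite{ZHSX23} & $\R$ & $O(\|A\|_F^2/\smin^2)$\\
RKAS$_+$ (Algorithm \ref{alg1}) & $[0,1]$ & $\Theta(\|A\|_F^2/\sigma_*^2)$\\
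Any rule with bounded errors & $[0,\infty)$ &
$\Omega\big(\|A\|_F^2/(\smin\sigma_*)\big)$\\
Algorithm \ref{alg2} & $[0,1]$ &
$O\big(\|A\|_F^2/(\smin\sigma_*)\cdot\|A\|_2^2a_{\min}^{-2}\log^2m\big)$\\
\hline
\end{tabular}
\end{table}

Several of our tools come from elsewhere. The number $1/\sigma_*$ is the
condition measure $\chi_A$ of Stewart \cite{Ste89} and Todd \cite{Tod90}, known
from weighted least squares and linear programming \cite{VY96,ENV22}.
Lemma \ref{lem-conf} is a standard proximity estimate based on conformal
decomposition \cite{Roc69,ENV22}. Carath\'eodory reweighting of stochastic
gradients appears in \cite{COA20}. The closely related Hoffman constants govern
randomized projections for linear \emph{inequalities} \cite{LL10}. In our
setting the inequalities are created by the sign constraint on the stepsize.

Section 2 fixes the notation and recalls RKAS. Section 3 contains the methods
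and the upper and lower bounds. Section 4 evaluates the bounds on three
families of matrices, and Section 5 closes with an extension and the
limitations of our results.

\section{Preliminaries}

\subsection{Notations}
Let $[m]=\{1,\ldots,m\}$ with $m\ge2$. The rows of $A$ are
$a_1^\top,\ldots,a_m^\top$, and we assume that none of them is zero. For
$S\subset[m]$, the submatrix with these rows is $A_S$. We write $\|\cdot\|$ for
the Euclidean norm of a vector, and $\|A\|_2$ and $\|A\|_F$ for the spectral and
Frobenius norms. The least nonzero singular value of $A$ is
$\smin=\smin(A)$. We put $\kappa=\|A\|_2/\smin$, $a_{\min}=\min_i\|a_i\|$, and
\[
e=AA^\dagger b-b,\qquad \cE(x)=\|Ax-AA^\dagger b\|^2 .
\]
Thus $A^\top e=0$. For a point $x$, let $r=Ax-b$, $u=A^\top r$ and $g=Au$.
Since $r-e\in\Range(A)$, we have
\begin{equation}\label{basic}
\|r\|^2=\cE(x)+\|e\|^2,\qquad
\smin^2\cE(x)\le\|u\|^2\le\|A\|_2^2\,\cE(x),\qquad
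\|g\|\ge\smin^2\sqrt{\cE(x)},
\end{equation}
and, for all $y\in\R^n$,
\begin{equation}\label{expand}
\cE(x-y)=\cE(x)-2\langle u,y\rangle+\|Ay\|^2 .
\end{equation}
All methods start from $x^0=0$. Their iterates lie in $\Range(A^\top)$, where
\begin{equation}\label{norms}
\smin^2\|x-A^\dagger b\|^2\le\cE(x)\le\|A\|_2^2\|x-A^\dagger b\|^2 .
\end{equation}

\subsection{The least singular value over independent rows}
Define
\[
\sigma_*=\min\{\smin(A_S):\ S\ne\emptyset,\
\text{the rows of $A_S$ are linearly independent}\}.
\]
For such a set, $\smin(A_S)=\min_{\|c\|=1}\|A_S^\top c\|$, which cannot increase
when $S$ grows. Hence the minimum is attained at a set $B$ whose rows form a
basis of $\Range(A^\top)$. For this set,
\begin{equation}\label{basis}
\sigma_*=\min\{\|A_Bv\|:\ v\in\Range(A^\top),\ \|v\|=1\}\le\smin .
\end{equation}
For $r\in\R^m$, let
\[
\cB(r)=\{(\theta_1r_1,\ldots,\theta_mr_m)^\top:\ \theta\in[0,1]^m\}
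\]
be the box spanned by $0$ and $r$.

\begin{lemma}\label{lem-conf}
For every $r\in\R^m$ there is $d\in\cB(r)$ with $A^\top d=A^\top r$ and
$\|d\|\le\|A^\top r\|/\sigma_*$.
\end{lemma}

\begin{proof}
Let $\mathcal K$ be the cone of vectors $(t_1r_1,\ldots,t_mr_m)^\top$ with all
$t_i\ge0$. The polyhedron $P=\{p\in\mathcal K:A^\top p=A^\top r\}$ contains $r$
and contains no line. By the Minkowski--Weyl theorem, $r=d+c$, where $d$ is a
convex combination of vertices of $P$ and $c$ is a recession direction of $P$.
Both $d$ and $c$ belong to $\mathcal K$, so $d\in\cB(r)$.

Let $p$ be a vertex of $P$. The rows indexed by the support of $p$ are linearly
independent, because a dependence would allow us to move $p$ in two opposite
directions within $P$. Therefore
$\|A^\top r\|=\|A^\top p\|\ge\sigma_*\|p\|$. The bound passes to $d$ by
convexity.
\end{proof}

\subsection{The RK and RKAS methods}
Let $i_0,i_1,\ldots$ be independent, with
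$\Pr(i_k=i)=\|a_i\|^2/\|A\|_F^2$, and let $r^k=Ax^k-b$. The RK iteration is
\begin{equation}\label{rk}
x^{k+1}=x^k-\alpha_ka_{i_k},\qquad
\alpha_k=\lambda_k\frac{r^k_{i_k}}{\|a_{i_k}\|^2}.
\end{equation}
By a \emph{nonnegative rule} we mean any choice of $\lambda_k\ge0$ as a function
of $A$, $b$, the indices $i_0,\ldots,i_k$, and possibly further randomness that
is independent of the indices. Its computational cost is unrestricted.

RKAS replaces $\alpha_k$ by the minimizer of
$\alpha\mapsto\cE(x^k-\alpha a_{i_k})$, which is
\begin{equation}\label{alphastar}
\alpha_k^*=\frac{\langle Aa_{i_k},r^k\rangle}{\|Aa_{i_k}\|^2}.
\end{equation}

\begin{theorem}[\cite{ZHSX23}]\label{thm-rkas}
The iterates of RKAS satisfy
\[
\E[\cE(x^k)]\le(1-\mu)^k\,\cE(x^0),\qquad\text{where}\quad
\mu=\frac{\smin^4}{\|A\|_2^2\|A\|_F^2}.
\]
\end{theorem}

If row $i$ is drawn at the point $x$ and $r_i\neq0$, the stepsize that RKAS uses
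has the sign of $r_ig_i$. Near the solution, $r$ is close to $e$, and
$\sum_ie_ig_i=0$. So negative stepsizes are a regular feature of RKAS on
inconsistent systems.

\section{Nonnegative adaptive stepsizes for RK}

Algorithm \ref{alg1} differs from RKAS by one median of three numbers. It is the
iteration \eqref{rk} with $\lambda_k\in[0,1]$, and it has no parameters.

\begin{algorithm}[htbp]
\caption{RKAS with stepsizes in $[0,1]$ (RKAS$_+$)}\label{alg1}
\textbf{Input:} $A$, $b$. Set $x^0=0$ and $r^0=-b$. For $k=0,1,\ldots$:
\begin{enumerate}[1:]
\item Draw $i_k=i$ with probability $\|a_i\|^2/\|A\|_F^2$.
\item Compute $\alpha_k^*$ from \eqref{alphastar} and put
$\alpha_k=\operatorname{median}\{0,\ \alpha_k^*,\ r^k_{i_k}/\|a_{i_k}\|^2\}$.
\item Put $x^{k+1}=x^k-\alpha_ka_{i_k}$ and $r^{k+1}=r^k-\alpha_kAa_{i_k}$.
\end{enumerate}
\end{algorithm}

\subsection{A geometric interpretation}
Let $\hat x^k$ be the projection of $x^k$ onto the sampled hyperplane. RKAS$_+$
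minimizes $\cE$ over the \emph{segment} from $x^k$ to $\hat x^k$. Equivalently,
$Ax^{k+1}$ is the projection of $AA^\dagger b$ onto the segment from $Ax^k$ to
$A\hat x^k$, whereas RKAS projects onto a whole line.

Close to the solution, the sign of $r_i^k$ equals that of $e_i$ whenever
$e_i\ne0$. Each such row can then be followed in one direction only. The
negative gradient is still a nonnegative combination of the permitted moves,
but these moves may almost cancel, and the method then has to zigzag.
Lemma \ref{lem-conf} limits the cancellation. Combined with the next lemma, it
gives the rate.

\begin{lemma}\label{lem-step}
Let $x^+$ be obtained from $x$ by one iteration of Algorithm \ref{alg1}. Then,
for every $d\in\cB(r)$,
\[
\E[\cE(x^+)]\le\cE(x)-\frac{2\langle g,d\rangle-\|A\|_2^2\|d\|^2}{\|A\|_F^2}.
\]
\end{lemma}

\begin{proof}
If row $i$ is drawn, then $x-d_ia_i/\|a_i\|^2$ lies on the segment over which
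$\cE$ is minimized. By \eqref{expand} and $\|Aa_i\|\le\|A\|_2\|a_i\|$,
\[
\cE(x^+)\le\cE(x)-\frac{2d_ig_i-\|A\|_2^2d_i^2}{\|a_i\|^2}.
\]
Multiply by $\|a_i\|^2/\|A\|_F^2$ and sum over $i$.
\end{proof}

\subsection{Convergence analysis}
The first result holds for all systems, and its rate does not depend on $b$.

\begin{theorem}\label{thm-main}
For every $A$ and $b$, the iterates of Algorithm \ref{alg1} satisfy
\[
\E[\cE(x^k)]\le
\left(1-\frac{\sigma_*^2\,\smin^2}{\|A\|_2^2\|A\|_F^2}\right)^k\cE(x^0).
\]
\end{theorem}

\begin{proof}
Fix $x=x^k$ and take $d$ from Lemma \ref{lem-conf}. Then
$\langle g,d\rangle=\langle u,A^\top d\rangle=\|u\|^2$ and
$\|d\|\le\|u\|/\sigma_*$. Since $\tau=\sigma_*^2/\|A\|_2^2\le1$, the vector
$\tau d$ also lies in $\cB(r)$. Moreover,
\[
2\langle g,\tau d\rangle-\|A\|_2^2\|\tau d\|^2
\ge2\tau\|u\|^2-\tau\|u\|^2\ge\tau\smin^2\,\cE(x)
\]
by \eqref{basic}. Apply Lemma \ref{lem-step} to $\tau d$, take expectations, and
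iterate.
\end{proof}

By \eqref{norms}, the same rate holds for the error itself.

\begin{corollary}\label{cor-main}
For every $A$ and $b$, the iterates of Algorithm \ref{alg1} satisfy
\[
\E\big[\|x^k-A^\dagger b\|^2\big]\le\kappa^2
\left(1-\frac{\sigma_*^2\,\smin^2}{\|A\|_2^2\|A\|_F^2}\right)^k
\|A^\dagger b\|^2 .
\]
\end{corollary}

Thus one of the two factors $\smin^2$ in Theorem \ref{thm-rkas} is replaced by
$\sigma_*^2$. Since $\sigma_*$ can be tiny, we also give two bounds that do not
involve it. For $e\ne0$, put
\[
\vartheta=\min_{0\ne z\in\Range(A)}
\frac{\sum_i|e_i||z_i|}{\|e\|\,\|z\|}\in[0,1].
\]

\begin{theorem}\label{thm-free}
Let $\{x^k\}$ be generated by Algorithm \ref{alg1}, and let $\mu$ be as in
Theorem \ref{thm-rkas}. If $e=0$, then $\E[\cE(x^k)]\le(1-\mu)^k\cE(x^0)$. If
$e\ne0$, then for $k\ge1$,
\begin{align}
\E[\cE(x^k)]&\le\max\left\{\exp(-\mu k/2)\,\cE(x^0),\
\frac{2\|e\|^2}{\mu k}\right\},\label{sublin}\\
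\E[\cE(x^k)]&\le\left(1-\frac{\vartheta^2\mu}{10}\right)^k\cE(x^0).
\label{theta}
\end{align}
\end{theorem}

\begin{proof}
The method never increases $\cE$, so it suffices to consider a point $x$ with
$\cE(x)>0$. Let $\tilde r_i=r_i$ if $r_ig_i>0$, and $\tilde r_i=0$ otherwise.
Put $\Pi=\langle g,\tilde r\rangle$. Since
$0\le\Pi\le\|g\|\|r\|\le\|A\|_2^2\|r\|^2$, the vector
$d=\Pi\tilde r/(\|A\|_2^2\|r\|^2)$ lies in $\cB(r)$. Lemma \ref{lem-step} and
$\|\tilde r\|\le\|r\|$ give
\begin{equation}\label{gain}
\E[\cE(x^+)]\le\cE(x)-\frac{\Pi^2}{\|A\|_2^2\|A\|_F^2\|r\|^2}.
\end{equation}
Now $\Pi\ge\langle g,r\rangle=\|u\|^2\ge\smin^2\cE(x)$. Hence the expected
decrease is at least $\mu\,\cE(x)^2/(\cE(x)+\|e\|^2)$. This settles the case
$e=0$.

Let $e\ne0$ and $\varepsilon_j=\E[\cE(x^j)]$, and assume $\varepsilon_k>0$. The
function $t\mapsto t^2/(t+\|e\|^2)$ is convex, so
$\varepsilon_j-\varepsilon_{j+1}\ge\mu\varepsilon_j^2/(\varepsilon_j+\|e\|^2)$.
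Therefore, for $j<k$,
\[
\ln\frac{\varepsilon_j}{\varepsilon_{j+1}}
+\|e\|^2\Big(\frac1{\varepsilon_{j+1}}-\frac1{\varepsilon_j}\Big)
\ge(\varepsilon_j-\varepsilon_{j+1})
\frac{\varepsilon_j+\|e\|^2}{\varepsilon_j^2}\ge\mu .
\]
Summing gives
$\ln(\varepsilon_0/\varepsilon_k)+\|e\|^2/\varepsilon_k\ge\mu k$. One of the two
terms is at least $\mu k/2$, which proves \eqref{sublin}.

For \eqref{theta}, we use $\langle g,r\rangle\ge0$, $g\in\Range(A)$ and
$\|r-e\|=\sqrt{\cE(x)}$ to get
\[
\Pi\ge\frac12\sum_i|r_i||g_i|
\ge\frac12\big(\vartheta\|e\|-\sqrt{\cE(x)}\big)\|g\| .
\]
Let $\omega$ be the larger of $\sqrt{\cE(x)}$ and
$\frac12(\vartheta\|e\|-\sqrt{\cE(x)})$. The two lower bounds on $\Pi$, together
with \eqref{basic}, show that $\Pi\ge\smin^2\sqrt{\cE(x)}\,\omega$. Also
$\vartheta\|e\|\le3\omega$, so
$\vartheta^2\|r\|^2\le\cE(x)+\vartheta^2\|e\|^2\le10\omega^2$. By \eqref{gain},
the expected decrease is at least $\vartheta^2\mu\,\cE(x)/10$.
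\end{proof}

\begin{remark}
By \eqref{sublin}, RKAS$_+$ always has the order $1/k$ of the tuned schedules in
\cite{MM23,Whi26}, without needing any estimate of $\smin$ or $\|e\|$. Its
iterations are more expensive than theirs, since it needs $Aa_{i_k}$ just as
RKAS does. The proofs above also apply if the stepsize is clipped to $[0,2]$ or
to $[0,\infty)$, because $\cE$ is then minimized over a larger set.
\end{remark}

\subsection{The gap between signed and nonnegative stepsizes}
We now show that $\sigma_*$ is not an artifact of the analysis. The following
bounds hold for each individual matrix.

\begin{theorem}\label{thm-lower}
For every $A$ and every $C\ge1$ there is $b$, with $A^\dagger b\ne0$, that has
the following property. Suppose that a nonnegative rule achieves
\begin{equation}\label{half}
\E\big[\|x^k-A^\dagger b\|^2\big]\le\tfrac14\|A^\dagger b\|^2 .
\end{equation}
\begin{enumerate}[\rm(i)]
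\item If $\alpha_j$ always lies between $0$ and $\alpha_j^*$, as it does in
RKAS$_+$, then
\[
k\ge\frac{\|A\|_F^2}{4\kappa^2\sigma_*^2}.
\]
\item If $\E[\|x^j-A^\dagger b\|^2]\le C^2\|A^\dagger b\|^2$ for all $j<k$, then
\[
k\ge\frac{\|A\|_F^2}{6C\|A\|_2\,\sigma_*}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{basis} there are a basis $B$ and a vector $v\in\Range(A^\top)$ with
$\|A_Bv\|=1$ and $\|v\|=1/\sigma_*$. Put $M=C\|A\|_2\|v\|\|Av\|$. Since
$\|Av\|\ge1$, we have $M\ge\|Av\|$. Define
\[
e_i=M\operatorname{sign}\langle a_i,v\rangle\qquad(i\notin B),
\]
and choose the remaining entries of $e$ so that $A^\top e=0$. This is possible
because the rows in $B$ span $\Range(A^\top)$. Let $b=Av-e$. Then
$A^\dagger b=v$ and $r^j=A(x^j-v)+e$.

Write $\Delta_j=x^{j+1}-x^j$. Suppose that $i=i_j\notin B$ and
$\cE(x^j)\le M^2$. Then $|\langle a_i,x^j-v\rangle|\le M$, so
$r_i^j\langle a_i,v\rangle\ge0$. As $\lambda_j\ge0$, this gives
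$\langle v,\Delta_j\rangle\le0$. In all cases, therefore,
\[
\langle v,\Delta_j\rangle\le\gamma_j\|\Delta_j\|,\qquad
\gamma_j=\frac{|\langle a_{i_j},v\rangle|}{\|a_{i_j}\|}\,
\mathbf 1\{i_j\in B\ \text{or}\ \cE(x^j)>M^2\}.
\]
The index $i_j$ is independent of $x^j$, and so
\begin{equation}\label{gamma}
\E[\gamma_j^2]\le\frac{1+\|Av\|^2\Pr(\cE(x^j)>M^2)}{\|A\|_F^2}.
\end{equation}
Assumption \eqref{half} implies $\E\langle v,x^k\rangle\ge\frac12\|v\|^2$. Since
$x^k=\sum_{j<k}\Delta_j$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{cs}
\frac14\|v\|^4\le\Big(\sum_{j<k}\E[\gamma_j^2]\Big)
\Big(\sum_{j<k}\E[\|\Delta_j\|^2]\Big).
\end{equation}

(i) Here $\alpha_j\alpha_j^*\ge\alpha_j^2$, so \eqref{expand} gives
\[
\cE(x^{j+1})\le\cE(x^j)-\|A\Delta_j\|^2\le\cE(x^j)-\smin^2\|\Delta_j\|^2 .
\]
In particular $\cE(x^j)\le\|Av\|^2\le M^2$, and the probability in
\eqref{gamma} is zero. Also
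$\sum_j\|\Delta_j\|^2\le\|Av\|^2/\smin^2\le\kappa^2\|v\|^2$. Thus \eqref{cs}
gives $\frac14\|v\|^2\le k\kappa^2/\|A\|_F^2$, which is the claim.

(ii) We have $\E[\cE(x^j)]\le C^2\|A\|_2^2\|v\|^2=M^2/\|Av\|^2$ for $j<k$. By
Markov's inequality and \eqref{gamma}, $\E[\gamma_j^2]\le2/\|A\|_F^2$.

To bound the steps, let $p_j$ and $q_j$ be the components of $x^j-v$ and
$x^{j+1}-v$ along the unit vector $a_{i_j}/\|a_{i_j}\|$. The step does not change
the orthogonal components. Hence
\[
\|\Delta_j\|^2=(q_j-p_j)^2\le2(q_j^2-p_j^2)+4p_j^2
=2\big(\|x^{j+1}-v\|^2-\|x^j-v\|^2\big)+4p_j^2 .
\]
Summed over $j<k$, the first term on the right has nonpositive expectation by
\eqref{half}. Moreover $\E[p_j^2]=\E[\cE(x^j)]/\|A\|_F^2$. It follows that
\[
\sum_{j<k}\E[\|\Delta_j\|^2]\le\frac{4kC^2\|A\|_2^2\|v\|^2}{\|A\|_F^2}.
\]
Now \eqref{cs} gives $\|v\|^2\|A\|_F^4\le32k^2C^2\|A\|_2^2$, and
$\sqrt{32}<6$.
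\end{proof}

\begin{corollary}\label{cor-lower}
Let $C\ge1$ and $0<\rho<1$. If a nonnegative rule satisfies
$\E[\|x^k-A^\dagger b\|^2]\le C^2\rho^k\|A^\dagger b\|^2$ for all $b$ and $k$,
then
\[
\left\lceil\frac{\ln(4C^2)}{1-\rho}\right\rceil
\ge\frac{\|A\|_F^2}{6C\|A\|_2\,\sigma_*}.
\]
\end{corollary}

\begin{proof}
The integer on the left is a value of $k$ for which \eqref{half} holds. Apply
Theorem \ref{thm-lower}(ii).
\end{proof}

\begin{remark}
RKAS satisfies such a bound with $C=\kappa$ and $\rho=1-\mu$. For a nonnegative
rule, no choice of $C$ and $\rho$ that depends only on the size and the singular
values of $A$ can work. Indeed, Section \ref{sec-small} exhibits $3\times2$
matrices with orthonormal columns and arbitrarily small $\sigma_*$.
\end{remark}

\begin{remark}\label{rem-tight}
By Corollary \ref{cor-main} and Theorem \ref{thm-lower}(i), the number of
iterations after which RKAS$_+$ satisfies \eqref{half} for all $b$ lies between
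\[
\frac{\|A\|_F^2}{4\kappa^2\sigma_*^2}\qquad\text{and}\qquad
\left\lceil\kappa^2\ln(4\kappa^2)\frac{\|A\|_F^2}{\sigma_*^2}\right\rceil .
\]
For bounded $\kappa$, the two bounds agree up to a constant that does not depend
on $m$ or $n$.
\end{remark}

\subsection{Attaining the optimal dependence}
Parts (i) and (ii) of Theorem \ref{thm-lower} differ by a square. We show that
(ii) gives the right dependence on $\sigma_*$. The idea is to stop minimizing
the residual at each step, and to schedule long moves that nearly cancel one
another.

We cut the sequence of sampled indices into \emph{sweeps}. A sweep ends as soon
as every row has appeared in it. Only the first appearance of a row in a sweep
is used, and later appearances receive the stepsize $0$. Fix a number
$\chi\ge\|A\|_2/\sigma_*$, and set
\[
L=\|A\|_2^2,\qquad \ell=\lceil\log_2m\rceil,\qquad
N=\lceil8\ell\chi\rceil,\qquad h=\frac1{8LN}.
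\]

\begin{algorithm}[htbp]
\caption{RK with balanced stepsizes in $[0,1]$}\label{alg2}
\textbf{Input:} $A$, $b$, $L$, $\chi$. Start from $x^0=0$ and repeat the
following \emph{phase}.

Let $\bar x$ be the current iterate. Set $\bar r=A\bar x-b$, $u=A^\top\bar r$,
$d^0=0$ and $w^0=0$. For $t=1,\ldots,N$:
\begin{enumerate}[1:]
\item Let $d^t$ be the projection of
$d^{t-1}-\frac1{2L}A(w^{t-1}+A^\top d^{t-1}-u)$ onto the box $\cB(\bar r)$.
\item Put $w^t=w^{t-1}+A^\top d^t-u$.
\item Put $\theta_i^t=d_i^t/\bar r_i$, with $\theta_i^t=0$ if $\bar r_i=0$. Run
one sweep of \eqref{rk}, using the stepsize $h\theta_i^t\|a_i\|^2$ for row $i$.
\end{enumerate}
\end{algorithm}

Since $\theta_i^t\in[0,1]$, all stepsizes lie in $[0,1]$. Steps 1 and 2 form a
linearized augmented Lagrangian iteration (see, e.g., \cite{CP11}) for finding
$d\in\cB(\bar r)$ with $A^\top d=u$. They cost two matrix-vector products per
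sweep.

\begin{theorem}\label{thm-acc}
Let $Q=\lceil\ln(2m)\|A\|_F^2/a_{\min}^2\rceil$, and let $x^k$ be the iterate of
Algorithm \ref{alg2} after $k$ sampled indices. Then, for every $b$ and $k$,
\[
\E[\cE(x^k)]\le2\left(1-\frac1{24\kappa^2N}\right)^{\lfloor k/Q\rfloor}\cE(x^0).
\]
\end{theorem}

\begin{proof}
We first study a single phase, for arbitrary orders of the rows in its sweeps.

\emph{Step 1: the auxiliary vectors are bounded.} Let $d$ be given by
Lemma \ref{lem-conf} for $\bar r$. Put $D=2LI-AA^\top$, so that
$LI\preceq D\preceq2LI$, and write $\|z\|_D^2=z^\top Dz$. We have
$w^{t-1}+A^\top d^{t-1}-u=w^t-A^\top(d^t-d^{t-1})$. The variational inequality
for the projection that defines $d^t$ therefore reads
\[
\langle D(d^t-d^{t-1})+Aw^t,\ d^t-d\rangle\le0 .
\]
Since $A^\top(d^t-d)=w^t-w^{t-1}$, this implies
\[
\|d^t-d\|_D^2+\|w^t\|^2\le\|d^{t-1}-d\|_D^2+\|w^{t-1}\|^2
\le\cdots\le2L\|d\|^2 .
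\]
With $\sqrt L\|d\|\le\chi\|u\|$, we obtain
\begin{equation}\label{aux}
\sqrt L\,\|d^t\|\le\tfrac52\chi\|u\|,\qquad
\|w^t\|\le\tfrac32\chi\|u\|\le\tfrac3{16}N\|u\| .
\end{equation}

\emph{Step 2: the phase follows the negative gradient.} Let $\bar x-y^t$ be the
iterate after sweep $t$, with $y^0=0$. Let $-s_i^ta_i$ be the move made with
row $i$ in that sweep, so that $y^t=y^{t-1}+A^\top s^t$. Then
\begin{equation}\label{sweep}
s^t=h\big(d^t-\Theta_t(Ay^{t-1}+U_ts^t)\big).
\end{equation}
Here $\Theta_t=\operatorname{diag}(\theta^t)$, and $(U_t)_{ij}$ equals
$\langle a_i,a_j\rangle$ if row $j$ is used before row $i$, and $0$ otherwise.

Up to a reordering, $U_t$ is the strictly lower triangular part of $AA^\top$.
Repeated bisection writes it as a sum of $\ell$ matrices, each made of
submatrices of $AA^\top$ on disjoint rows and disjoint columns. Hence
$\|U_t\|_2\le\ell L$, a standard estimate (cf.\ \cite{OZ15}). Note also that
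$\chi\ge1$ and $h\ell L\chi\le1/64$.

We claim that, for $0\le t\le N$,
\begin{equation}\label{track}
\|y^t-htu\|\le\frac{\|u\|}{16L},\qquad\text{and hence}\qquad
\|y^t\|\le\frac{3\|u\|}{16L}.
\end{equation}
This is clear for $t=0$. Assume it for all indices below $t$. For
$1\le j\le t$, relations \eqref{aux} and \eqref{sweep} give
$\sqrt L\|s^j\|\le h(\frac52\chi+\frac14)\|u\|+\frac1{64}\sqrt L\|s^j\|$, so
\begin{equation}\label{sbound}
\sqrt L\,\|s^j\|\le3h\chi\|u\|\le\frac{3\|u\|}{64L}.
\end{equation}
Consequently
\[
\|A^\top\Theta_j(Ay^{j-1}+U_js^j)\|
\le L\|y^{j-1}\|+3h\ell L\chi\|u\|\le\big(\tfrac14+\tfrac3{64}\big)\|u\| .
\]
Multiply \eqref{sweep} by $A^\top$, sum over the first $t$ sweeps, and use
$\sum_{j\le t}A^\top d^j=tu+w^t$. We find
\[
\|y^t-htu\|\le hN\big(\tfrac3{16}+\tfrac14+\tfrac3{64}\big)\|u\|
\le\frac{\|u\|}{16L},
\]
which proves \eqref{track}.

\emph{Step 3: the error during and after the phase.} By \eqref{track} and
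\eqref{sbound}, every iterate $x$ of the phase, including those inside a sweep,
satisfies $\|x-\bar x\|\le\|u\|/(4L)$. By \eqref{basic}, this gives
$\|A(x-\bar x)\|\le\frac14\sqrt{\cE(\bar x)}$, and so
$\cE(x)\le\frac{25}{16}\cE(\bar x)$. At the end of the phase,
$\langle u,y^N\rangle\ge\|u\|^2/(16L)$. Thus \eqref{expand} gives
\[
\cE(\bar x-y^N)\le\cE(\bar x)-\Big(\frac18-\frac9{256}\Big)\frac{\|u\|^2}{L}
\le q\,\cE(\bar x),\qquad q=1-\frac1{12\kappa^2}.
\]

\emph{Step 4: counting sweeps.} Let $S_k$ be the number of sweeps completed by
the first $k$ indices. By Step 3 and $q\ge11/12$,
\[
\cE(x^k)\le\tfrac{25}{16}\,q^{\lfloor S_k/N\rfloor}\cE(x^0)
\le2q^{S_k/N}\cE(x^0).
\]
A block of $Q$ consecutive indices misses some row with probability at most
$m\exp(-Qa_{\min}^2/\|A\|_F^2)\le\frac12$. If it misses none, a sweep ends
inside it. Disjoint blocks are independent, so
$\E[q^{S_k/N}]\le\big(\frac12(1+q^{1/N})\big)^{\lfloor k/Q\rfloor}$. Finally,
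$q^{1/N}\le1-(1-q)/N$.
\end{proof}

\begin{remark}
Take $\chi=\|A\|_2/\sigma_*$. By \eqref{norms}, Algorithm \ref{alg2} satisfies
the hypothesis of Theorem \ref{thm-lower}(ii) with $C=\sqrt2\kappa$. It reaches
\eqref{half} within
\[
O\left(\frac{\|A\|_F^2}{\|A\|_2\,\sigma_*}\cdot\kappa^2\ln(2\kappa)\,
\frac{\|A\|_2^2}{a_{\min}^2}\log^2m\right)
\]
iterations. The ratio between this bound and the lower bound does not involve
$\sigma_*$.
\end{remark}

\section{Examples}
The examples in this section are worked out analytically.

\subsection{A system with three equations}\label{sec-small}
For $0<\eta^2\le1/3$ with $\eta>0$, let $b=Ax^*+c$, where
\[
A=\begin{pmatrix}1/\sqrt2&\eta/\sqrt2\\-1/\sqrt2&\eta/\sqrt2\\
0&-\sqrt{1-\eta^2}\end{pmatrix},\qquad
c=\begin{pmatrix}1\\1\\ \sqrt2\eta/\sqrt{1-\eta^2}\end{pmatrix},\qquad
x^*=\frac{\eta}{\sqrt{1+\eta^2}}\begin{pmatrix}\eta\\1\end{pmatrix}.
\]
Then $A^\top A=I$, $A^\top c=0$, $A^\dagger b=x^*$ and $\sigma_*=\eta$. The
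convergence factor of RKAS is $1/2$ for all $\eta$.

Put $z=x^*-x$. As long as $\|z\|\le\eta$, all entries of $b-Ax=c+Az$ are
positive. Hence RKAS$_+$ projects $z$ onto $a_i^\perp$ if
$\langle a_i,z\rangle>0$, and otherwise stays where it is. When $z$ is a
positive multiple of $(\pm\eta,1)^\top$, exactly one row causes a move, and it
is drawn with probability $(1+\eta^2)/4$. The move turns $z$ into a positive
multiple of $(\mp\eta,1)^\top$ and multiplies $\|z\|$ by
$(1-\eta^2)/(1+\eta^2)$. Therefore
\[
\E[\cE(x^k)]=\eta^2(1+\eta^2)^{-k}\qquad\text{for all }k.
\]
So the slowdown can last forever. Theorem \ref{thm-main} gives the factor
$1-\eta^2/2$ here. For $k\ge3$, the choice $\eta^2=1/k$ yields
$\E[\cE(x^k)]\ge\|e\|^2/(9k)$. Thus the order $1/k$ in \eqref{sublin} cannot be
improved.

\subsection{Complete graphs}
Let $A$ be the signed edge-vertex incidence matrix of the complete graph on $n$
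vertices. This is the problem of fitting $n$ scores to all pairwise differences.
Here $\kappa=1$, $\smin^2=n$ and $\|A\|_F^2=n(n-1)$. The row bases are the
spanning trees. Among connected graphs on $n$ vertices, the path has the least
algebraic connectivity \cite{Fie73}, so $\sigma_*^2=2-2\cos(\pi/n)$. RKAS
halves the error in $O(n)$ iterations. By Remark \ref{rem-tight}, RKAS$_+$ needs
$\Theta(n^4)$ iterations for the worst $b$.

\subsection{Gaussian matrices}
Small singular values of square submatrices are also studied in phase retrieval
\cite{BW15}, and the size of the Stewart--Todd measures for random matrices in
\cite{TTY01}. We include a short proof of the estimate that we need.

\begin{theorem}\label{thm-gauss}
Let $A$ have independent standard normal entries, with $m\ge2n$. There is an
absolute constant $c_0>0$ such that the following statements hold with
probability tending to one as $n\to\infty$.
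\begin{enumerate}[\rm(i)]
\item $\kappa\le6$ and $\sigma_*\le\exp(-n/10)$.
\item If $b=A\hat x+\xi$, where $\xi\sim N(0,\tau^2I)$ is independent of $A$ and
$\tau>0$, then $\vartheta\ge c_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) With probability at least $1-2\exp(-t^2/2)$, all singular values of $A$ lie
within $\sqrt n+t$ of $\sqrt m$ \cite{DS01}. The choice $t=\sqrt n/200$ gives
$\kappa\le6$.

Group the first $2n-2$ rows into $n-1$ pairs. Choosing one row from each pair
gives a set $S$ of $n-1$ rows. By Hoeffding's inequality, at most a fraction
$\exp(-(n-1)/8)$ of these sets differ from a given one in at most $(n-1)/4$
pairs. A greedy selection thus yields a family $\mathcal F$ of at least
$\exp((n-1)/8)$ sets, any two of which differ in more than $(n-1)/4$ pairs.

Let $v_S$ be a unit vector orthogonal to the rows in $S$. Put
$\varepsilon=\exp(-n/10)$, and let $X$ count the sets $S\in\mathcal F$ with
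$|\langle a_m,v_S\rangle|\le\varepsilon$. Almost surely the rows in
$S\cup\{m\}$ are linearly independent, so $X>0$ implies
$\sigma_*\le\varepsilon$. Each set is counted with the same probability
$p\ge\sqrt{2/\pi}\,\varepsilon\exp(-\varepsilon^2/2)$. Hence
$\E[X]=|\mathcal F|p\to\infty$.

Take distinct $S,S'\in\mathcal F$ and condition on their common rows. The lines
spanned by $v_S$ and $v_{S'}$ are then independent and uniform in a space of
dimension $\nu=|S\setminus S'|+1>(n+3)/4$. With $W_j=\int_0^\pi\sin^jt\,dt$,
their angle $\phi$ satisfies
\[
\E\Big[\frac1{\sin\phi}\Big]=\frac{W_{\nu-3}}{W_{\nu-2}}
\le\frac{W_{\nu-3}}{W_{\nu-1}}=\frac{\nu-1}{\nu-2}.
\]
Given $v_S$ and $v_{S'}$, the joint density of $\langle a_m,v_S\rangle$ and
$\langle a_m,v_{S'}\rangle$ is at most $1/(2\pi\sin\phi)$. So both sets are
counted with probability at most
$\frac2\pi\varepsilon^2\frac{\nu-1}{\nu-2}\le(1+o(1))p^2$, uniformly in $S$ and
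$S'$. Therefore $\E[X^2]\le\E[X]+(1+o(1))(\E[X])^2$, and
$\Pr(X>0)\ge(\E[X])^2/\E[X^2]\to1$.

(ii) We use Kashin's theorem \cite{Kas77,Sza78}. It provides an absolute
constant $c_1>0$ such that, with probability tending to one, every vector $z$ in
a uniformly random subspace of $\R^m$ of dimension at most $m/2$ satisfies
$\|z\|_1\ge c_1\sqrt m\|z\|$. This applies to $\Range(A)$.

By rotation invariance, $e/\|e\|$ is uniform on the unit sphere. Put
$c_2=c_1^2/4$ and $J=\{i:|e_i|<c_2\|e\|/\sqrt m\}$. A standard normal variable
lies in $(-c_2,c_2)$ with probability less than $c_2$. By the law of large
numbers, $|J|\le c_2m$ with probability tending to one. On the intersection of
the two events, every $z\in\Range(A)$ satisfies
\[
\sum_i|e_i||z_i|\ge\frac{c_2\|e\|}{\sqrt m}
\big(\|z\|_1-\sqrt{|J|}\,\|z\|\big)\ge\frac{c_1c_2}{2}\|e\|\|z\| .\qedhere
\]
\end{proof}

On these matrices $\mu\ge1/(6^4n)$, so RKAS halves the error in $O(n)$
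iterations for every $b$. By \eqref{theta}, RKAS$_+$ does the same when the
noise is random. For the worst $b$, however, Theorem \ref{thm-lower}(ii) shows
that \emph{every} nonnegative rule whose root mean square error grows by at most
a factor $C$ needs $\Omega(\exp(n/10)/C)$ iterations. When $m=2n$, the ratio
$\|A\|_2/a_{\min}$ is bounded with probability tending to one. Algorithm
\ref{alg2} is then optimal among such rules, for bounded $C$, up to a factor
$O(\log^2n)$.

\section{Concluding remarks}

Negative stepsizes are not needed for RK to converge linearly on inconsistent
systems. They are needed for a guarantee that, like the one in \cite{ZHSX23},
is relative to the initial error and depends only on the singular values.

The upper bound is not specific to least squares. Zeng et al.\ \cite{ZHSX23}
ask for adaptive stepsizes for stochastic gradient descent on more general
objectives, and our argument covers linear models. Let
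$f(x)=\sum_i\varphi_i(\langle a_i,x\rangle)$ with differentiable $\varphi_i$.
Assume that $\nabla f$ is $L_f$-Lipschitz and that
$\|\nabla f\|^2\ge2\mu_f(f-\min f)$. In \eqref{rk}, replace $r_i^k$ by
$\varphi_i'(\langle a_i,x^k\rangle)$, and let $\lambda_k$ minimize $f(x^{k+1})$
over an interval $[0,\Lambda]$ with $\Lambda\ge\sigma_*^2/L_f$.
Lemma \ref{lem-conf} gives $d\in\cB(r^k)$ with $A^\top d=\nabla f(x^k)$ and
$\|d\|\le\|\nabla f(x^k)\|/\sigma_*$. Comparing with the admissible choice
$\alpha_k=\sigma_*^2d_{i_k}/(L_f\|a_{i_k}\|^2)$, we obtain
\[
\E[f(x^{k+1})\mid x^k]\le f(x^k)-
\frac{\sigma_*^2\|\nabla f(x^k)\|^2}{2L_f\|A\|_F^2}.
\]
So $\E[f(x^k)]-\min f$ contracts by the factor
$1-\mu_f\sigma_*^2/(L_f\|A\|_F^2)$ at each step, with no interpolation
assumption.

Our results have two limitations. First, Theorem \ref{thm-lower} concerns the
first halving of the error, for a right-hand side whose least-squares residual
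may be much larger than the initial error. It restricts bounds of the form in
Corollary \ref{cor-lower}, but it does not exclude a fast asymptotic rate with a
large constant. Second, Algorithm \ref{alg2} needs a lower bound on $\sigma_*$,
and its purpose here is to show that the dependence $1/\sigma_*$ is sharp. We do
not know whether a parameter-free rule as simple as RKAS$_+$ can attain it.

\end{document}
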